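# Markov Equivalence of Chain Graphs with Feedback

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Frydenberg's characterization of Markov equivalent chain graphs is extended to graphs with directed cycles. The result covers every finite loopless graph with lines and arrows. Bidirected edges are also allowed, provided that none of them joins a feedback component to a vertex outside it. Two such graphs have the same global Markov properties if and only if two associated graphs without feedback are Markov equivalent, the graphs have the same open complexes, and open complexes with common ends satisfy an ordering condition. This settles the equivalence problem for reciprocal graphs and answers a question of Peña. Within the class considered, equivalence can be decided in polynomial time.

*Key words:* chain graphs, conditional independence, directed cycles, Markov equivalence, mixed graphs, moral graphs, reciprocal graphs.

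## Introduction

This paper starts from theorem 5.6 of Frydenberg (1990), by which the Markov equivalence class of a chain graph is characterized by its underlying undirected graph and its minimal complexes. The global Markov property behind that theorem is defined through moral graphs of anterior sets, and the definition makes sense when the graph has directed cycles. The theorem, however, then fails. Non-adjacent vertices may be impossible to separate, and two causes of a feedback loop may be dependent given part of the loop but independent given all of it.

Earlier work has proceeded in two directions. The first stays within models that have an acyclic representation. Verma & Pearl (1990) treated directed acyclic graphs, Andersson, Madigan & Perlman (1997) removed the regularity assumption from Frydenberg's theorem, and Zhao, Zheng & Liu (2005) and Ali, Richardson & Spirtes (2009) treated maximal ancestral graphs. The most general result of this kind known to us is that of Meek & Sadeghi (2026) on separable graphs, in which each missing edge corresponds to a separation. Such graphs may contain cycles, but those authors show that each is equivalent to an anterial graph, which has none.

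The second direction allows arbitrary cycles but only arrows. Here equivalence was characterized by Richardson (1997), and his theorem was simplified by Claassen & Mooij (2023).

Neither direction covers the general graph with lines and arrows. In particular, neither covers the reciprocal graphs of Koster (1996), which were introduced to combine chain graphs with simultaneous equations, or the UDAGs of Peña (2018), in which only cycles made entirely of arrows are forbidden. Peña leaves the characterization of Markov equivalent UDAGs as an open question.

We solve the problem for all graphs with lines and arrows, and more generally for *insulated* graphs. These may also have bidirected edges, as long as no such edge joins a feedback component to a vertex outside it. The class represents all the models mentioned above, and it contains models that belong to neither of the two directions. To an insulated graph $G$ we associate a graph $G^c$ without feedback and a family of paths $(\alpha,B,\beta)$, its open complexes. Theorem 4.4 states that insulated graphs $G$ and $H$ are Markov equivalent exactly when

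- $G^c$ and $H^c$ are Markov equivalent,
- $G$ and $H$ have the same open complexes, and
- for open complexes $(\alpha,B,\beta)$ and $(\alpha,\{\gamma\},\beta)$, the two graphs agree on whether $B$ is anterior to $\gamma$.

Without bidirected edges, $G^c$ and $H^c$ are chain graphs and the first condition is Frydenberg's.

The form of these conditions is suggested by the directed case. There $G^c$ is the cyclic maximal ancestral graph of Claassen & Mooij without its underlining. Open complexes generalize Richardson's unshielded imperfect non-conductors, and the third condition is modelled on his ancestral conditions. What is new is the theorem in the presence of lines and bidirected edges, and its proof, which does not use the directed theorem.

Section 1 contains the graph terminology and section 2 the Markov property. In section 3 we introduce $G^c$ and the open complexes, and describe a smallest discrepancy between two graphs. The theorem is proved in section 4, and section 5 discusses its limits.

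## 1. The insulated graphs

A *mixed graph* $G$ has a finite vertex set $V$ and three kinds of edges: *lines* $\alpha-\beta$, *arrows* $\alpha\to\beta$ and bidirected edges or *arcs* $\alpha\leftrightarrow\beta$. The arrow $\alpha\to\beta$ has a *head* at $\beta$, an arc has a head at both ends, and a line has none. There are no loops, but two vertices may be joined by any selection of the four possible edges. The subgraph induced by $A$ is $G_A$. Graphs that are compared have the same vertex set, and a subscript indicates the graph when needed.

We write $\alpha\le\beta$, and say that $\alpha$ is *anterior* to $\beta$, if $\beta$ can be reached from $\alpha$ along zero or more lines and forward arrows. The classes of mutually anterior vertices are the *components*. We also use $\le$ between non-empty subsets of components. A *feedback component* is one that contains both ends of an arrow. Any other component is connected by lines.

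A graph is **insulated** if no arc joins a vertex of a feedback component to a vertex outside that component. All graphs without arcs are insulated. So are all graphs *without feedback*, that is, with no feedback component. These are the chain mixed graphs of Sadeghi (2016), and those among them without arcs are the chain graphs.

Let $an(W)$ be the set of vertices anterior to some vertex of $W$. A set $A$ is *anterior* if $an(A)=A$. A component $S\subseteq A$ is *terminal* in the anterior set $A$ if it is anterior to no vertex of $A\setminus S$, and then $A\setminus S$ is anterior. We shall often use two evident facts. Every terminal component of $an(W)$ meets $W$. If $A_0\subsetneq A$ are anterior, then $A$ has a terminal component disjoint from $A_0$.

A *walk* is an alternating sequence of vertices and edges joining them. Vertices and edges may be repeated, so we speak of *positions* on the walk. Its *sections* are the maximal subwalks consisting of lines, possibly single positions. A section is a *collider* if it is flanked on both sides by an edge with a head at the section. The end sections are never colliders.

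A section that is entered through a head, and is neither a collider nor the last section, must be left along a forward arrow. This gives the following observation.

**(W)** After traversing an arrow forwards, a walk continues along lines and forward arrows until it reaches a collider or its end. Consequently every vertex of a walk is anterior to a collider or to an end of the walk.

A *link* is a walk with at least one edge whose inner positions all lie in colliders. Thus a link is either a single edge, or its first and last edges have heads pointing inwards and all its other edges are lines or arcs. Cutting any walk at all positions outside its colliders divides it into links.

For an anterior set $A$, the *moral graph* $M(A)$ is the undirected graph on $A$ in which distinct vertices are adjacent if a link of $G_A$ joins them. It grows with $A$. For a chain graph it is Frydenberg's $(G_A)^m$.

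**Lemma 1.1**
*Let $S$ be terminal in the anterior set $A$, and suppose that $S$ is not a feedback component. Then any two distinct vertices of $A\setminus S$ that have neighbours in $S$ in $M(A)$ are adjacent in $M(A)$.*

*Proof.* Consider a link of $G_A$ from a vertex outside $S$ to $s\in S$. Its last edge is not a line, since the link would then be a single line leaving $S$. Nor is it an arrow out of $s$, since $G_A$ has no such arrow. So it has a head at $s$. Two links of this kind, joined by a walk of lines in $S$, form a link. □

## 2. The Markov property for mixed graphs

For disjoint sets $X,Y,C$ we write $X\perp_G Y\mid C$ if $C$ separates $X$ from $Y$ in $M(an(X\cup Y\cup C))$. The collection of these statements is $\mathcal I(G)$. A probability measure on a product space indexed by $V$ is *$G$-Markovian* if it has all the corresponding conditional independencies. We call $G$ and $H$ *Markov equivalent* if $\mathcal I(G)=\mathcal I(H)$. Proposition 2.2 justifies the name.

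For any set $W$, let $M[W]$ be the subgraph of $M(an(W))$ induced by $W$. Distinct $\alpha,\beta\in W$ are non-adjacent in $M[W]$ if and only if $\alpha\perp\beta\mid C$ for some $C\supseteq W\setminus\{\alpha,\beta\}$. Indeed, if they are non-adjacent we can take $C=an(W)\setminus\{\alpha,\beta\}$, and the converse holds because moral graphs grow. Hence

$$\mathcal I(G)=\mathcal I(H)\quad\text{implies}\quad M_G[W]=M_H[W]\ \text{ for all }W. \tag{1}$$

This invariant is related to the parametrizing sets of Hu & Evans (2020).

The next lemma identifies our definition with the walk criterion of Lauritzen & Sadeghi (2018). The argument is standard; compare Studený (1998), Richardson (2003) and Peña (2018). A walk is *connecting given $C$* if the sections that meet $C$ are exactly its colliders.

**Lemma 2.1**
*$X\perp_G Y\mid C$ holds if and only if no walk from $X$ to $Y$ is connecting given $C$.*

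*Proof.* Put $A=an(X\cup Y\cup C)$. A connecting walk lies in $A$ by (W). Cutting it into links gives a walk in $M(A)$ that avoids $C$.

Conversely, take a path from $X$ to $Y$ in $M(A)$ that avoids $C$, and replace its edges by links. We obtain a walk of $G_A$ that meets $C$ only in colliders. Suppose that some collider misses $C$. From one of its positions $v$, take a walk $\rho$ of lines and forward arrows, stopped on first reaching $X\cup Y\cup C$.

If $\rho$ ends in $C$, insert $\rho$ followed by its reverse at $v$. If it ends in $Y$, replace the part after $v$ by $\rho$. If it ends in $X$, replace the part before $v$ by the reverse of $\rho$. In each case the new walk still meets $C$ only in colliders, and fewer colliders miss $C$. Repetition gives a connecting walk. □

We next show that different collections of separations give different statistical models. As in earlier completeness proofs, for instance that of Studený & Bouckaert (1998), the distribution is built along a connecting walk.

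**Proposition 2.2**
*If $X\perp_G Y\mid C$ fails, there is a $G$-Markovian regular Gaussian distribution, with a random vector at each vertex, under which $X$ and $Y$ are dependent given $C$. Hence two mixed graphs are Markov equivalent if and only if they have the same Markovian measures on all product spaces. This remains true if only measures with positive densities are considered.*

*Proof.* Take a connecting walk with vertices $v_0,\dots,v_n$. Let $F$ be the mixed graph on $\{0,\dots,n\}$ in which $i-1$ and $i$ are joined by a copy of the $i$th edge of the walk. Let $L$ and $\Phi$ be the adjacency matrices of its lines and its arcs. Put $\Lambda_{ij}=1$ if $j\to i$, and $\Lambda_{ij}=0$ otherwise. For small $t>0$ define $Z$ by

$$(I-tL-t\Lambda)Z=\varepsilon,\qquad \varepsilon\sim\mathcal N(0,K),\qquad K=I-tL+t\Phi .$$

With $J=\Lambda+\Phi$, the concentration matrix of $Z$ is $(K-tJ)^\top K^{-1}(K-tJ)=I-N$, where

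$$N=t(L+\Phi+\Lambda+\Lambda^\top)-\sum_{k\ge0}t^{k+2}J^\top(L-\Phi)^kJ .$$

So $N_{ij}$ has one term $\pm t^\ell$ for each link of length $\ell$ from $i$ to $j$. If $A$ is anterior in $F$, then $Z_A$ solves the corresponding system for $F_A$. Its concentration matrix therefore vanishes at the non-adjacent pairs of $M_F(A)$, and so $Z$ is $F$-Markovian.

Let $R=\{i:v_i\notin C\}$. The covariance of $Z_0$ and $Z_n$ given the coordinates outside $R$ is the $(0,n)$ entry of $\sum_k(N_{RR})^k$. Its coefficient of $t^n$ is a signed count of the ways of cutting the path $F$ into links at positions in $R$. Every inner position outside the colliders must be cut. A cut inside a collider forces a cut at each of its positions, because a link that begins or ends with a line is a single edge. This is impossible, since each collider has a position outside $R$. There is thus exactly one way of cutting, and the covariance is non-zero for small $t$.

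Attach to the vertex $v$ the vector $(Z_i:v_i=v)$, or an independent standard normal variable if $v$ is not on the walk. The map $i\mapsto v_i$ sends a walk that is connecting given the preimage of a set to a walk that is connecting given that set. By lemma 2.1, separations in $G$ pull back to separations in $F$. The distribution is therefore $G$-Markovian, and it has the required dependence. The remaining assertions follow at once. □

To compare two graphs we use a variant of connecting walks. For any set $A$, call a walk *$A$-active* if its ends are in $A$, each collider meets $A$, and no inner position outside the colliders is in $A$. Such a walk lies in $an(A)$ by (W). Cutting it into links shows the following.

**(A)** If an $A$-active walk of $G$ has distinct ends $\alpha,\beta$, then $M_G(an_G(A))$ has a path between them with no inner vertex in $A$. In particular, $\alpha\perp_G\beta\mid A\setminus\{\alpha,\beta\}$ fails.

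The first and last positions in $A$ of a collider are its *entry* and *exit*. The following proper subwalks of an $A$-active walk are again $A$-active:

- from the first position to an entry, or from an exit to the last position;
- from an exit to the entry of a later collider;
- between successive positions in $A$ of one collider.

A *violation of $H$ in $G$* is a pair $(A,\omega)$, where $A$ is anterior in $H$ and $\omega$ is an $A$-active walk of $G$ whose ends are distinct and non-adjacent in $M_H(A)$.

**Lemma 2.3**
*$\mathcal I(H)\subseteq\mathcal I(G)$ if and only if there is no violation of $H$ in $G$.*

*Proof.* By (A), a violation gives a separation that holds in $H$ and fails in $G$. Conversely, suppose that $X\perp Y\mid C$ holds in $H$ and fails in $G$, and put $A=an_H(X\cup Y\cup C)$. Take a connecting walk of $G$ and cut it at all positions in $A$ outside the colliders. The pieces are $A$-active and have their ends in $A\setminus C$. Since $C$ separates $X$ from $Y$ in $M_H(A)$, one of them gives a violation. □

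## 3. Open complexes and the removal of feedback

An **open complex** is a triple $(\alpha,B,\beta)$ such that

- $B$ is a non-empty subset of a component $S$,
- $\alpha$ and $\beta$ are distinct vertices of $an(S)\setminus S$, and
- $B\cup\{\alpha,\beta\}$ induces in $M(an(S))$ a path with ends $\alpha$ and $\beta$.

In particular, moralization leaves $\alpha$ and $\beta$ non-adjacent even when $B$ is present. By lemma 1.1, $S$ must be a feedback component.

Let $G$ be insulated. For a feedback component $S$, let $bd(S)$ consist of the vertices outside $S$ that have a neighbour in $S$ in $M_G(an(S))$. It includes every vertex outside $S$ with an arrow into $S$. An edge *belongs to* $S$ if it has both ends in $S$ or is an arrow into $S$.

We obtain $G^c$ by replacing, for every feedback component $S$, the edges belonging to $S$ by

- a line $s-s'$ whenever $s,s'\in S$ are adjacent in $M_G(an(S))$, and
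- an arrow $u\to s$ whenever $u\in bd(S)$ and $s\in S$ are adjacent in $M_G(an(S))$.

The graph $G^c$ has the same relation $\le$ as $G$ and has no feedback. If $G$ has no arcs, then $G^c$ is a chain graph. If $G$ has no feedback, then $G^c=G$.

*Example.* Let $G_1$ have the edges

$$\alpha\to a,\qquad \beta\to b,\qquad a\to b,\qquad b\to c,\qquad c-a .$$

Its only feedback component is $\{a,b,c\}$. The links $\alpha\to a-c\leftarrow b$ and $\beta\to b\leftarrow a$ add the edges $\alpha b$ and $\beta a$ to $M(V)$, and no other edge is added. So $G_1^c$ consists of a triangle of lines on $\{a,b,c\}$ and arrows from each of $\alpha,\beta$ to each of $a,b$. The open complexes are $(\alpha,\{a\},\beta)$ and $(\alpha,\{b\},\beta)$. In $G_1$ the vertices $\alpha$ and $\beta$ are separated by $\emptyset$ and by $\{a,b\}$, but not by $\{a\}$. □

The open complexes describe exactly how the moral graphs of $G$ and $G^c$ differ.

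**Lemma 3.1**
*Let $G$ be insulated and $A$ anterior. Then $M_{G^c}(A)$ is obtained from $M_G(A)$ by joining the ends of every open complex $(\alpha,B,\beta)$ with $B\subseteq A$.*

*Proof.* Consider a link of $G$ or $G^c$. At an inner position, each of the two edges is a line or has a head there. By insulation, such an edge belongs to a feedback component $S$ of $G$ exactly when the position is in $S$. So either all edges of the link belong to the same $S$, or none belongs to any feedback component of $G$. Links of the latter kind are the same in both graphs.

Now fix a feedback component $S\subseteq A$, and consider links with distinct ends. A link of $G$ belonging to $S$ lies in $an(S)$. If it has an end in $S$, its ends are joined by an edge of $G^c$. Otherwise both ends are in $bd(S)$. Any two vertices of $bd(S)$ are linked in $G^c$ through the lines of $S$, and this also covers the ends of the open complexes in $S$.

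Conversely, a link of $G^c$ belonging to $S$ is either a single edge, whose ends are adjacent in $M_G(an(S))$, or has both ends in $bd(S)$. In the latter case suppose that the ends are non-adjacent in $M_G(an(S))$. Since $S$ is connected in this graph, there is a path between them with interior in $S$. A shortest one is an open complex. □

An open complex with ends $u,v$ is not contained in $an(u,v)$. The lemma therefore gives

$$\mathcal I(G^c)\subseteq\mathcal I(G)\qquad\text{and}\qquad M_{G^c}[\{u,v\}]=M_G[\{u,v\}]\ \text{ for all }u,v. \tag{2}$$

**Lemma 3.2**
*Let $G$ be insulated and let $S$ be terminal in the anterior set $A$.*

*(a) If $S$ is a feedback component, every edge of $M_{G^c}(A)$ or $M_G(A)$ with an end in $S$ is an edge of $M_G(an(S))$. Its other end is thus in $S\cup bd(S)$.*

*(b) A chordless path of $M_G(A)$ with ends outside $S$ and non-empty interior contained in $S$ is an open complex.*

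*Proof.* In (a), every edge of $(G^c)_A$ at a vertex $s\in S$ is a line or an arrow into $s$. A link starting at $s$ is therefore a single edge belonging to $S$. This proves the claim for $M_{G^c}(A)$, which contains $M_G(A)$. In (b), lemma 1.1 shows that $S$ is a feedback component. By (a) the path lies in $M_G(an(S))$, where it is still chordless. □

We can now describe a smallest violation. Consider the following condition on two graphs.

**(P)** $\alpha\perp_G\beta\mid an_H(\alpha,\beta)\setminus\{\alpha,\beta\}$ whenever $\alpha$ and $\beta$ are distinct and non-adjacent in $M_H[\{\alpha,\beta\}]$.

**Lemma 3.3**
*Let $H$ be insulated and let $G$ be any mixed graph. Suppose that (P) holds but $\mathcal I(H)\not\subseteq\mathcal I(G)$. Then there are a feedback component $S$ of $H$ and a violation $(A,\omega)$ of $H$ in $G$, with $A=an_H(S)$ and with ends $\alpha,\beta\in bd_H(S)$, such that:*

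*(a) the ends of every $A$-active walk of $G$ shorter than $\omega$ are equal or adjacent in $M_H(A)$;*

*(b) $\omega$ has a collider $\sigma$ with $\sigma\cap A\subseteq S$;*

*(c) for every such collider, $H$ has an open complex $(\alpha,B,\beta)$ with $B\subseteq\sigma\cap S$.*

*Proof.* Choose a violation that minimizes the sum of $|A|$ and the length of $\omega$. This gives (a). Let $\alpha,\beta$ be the ends of $\omega$. By (P) and (A) we have $A\ne an_H(\alpha,\beta)$. So $A$ has a terminal $H$-component containing neither $\alpha$ nor $\beta$. Let $S$ be any such component.

The pair $(A\setminus S,\omega)$ is not a violation, so some collider of $\omega$ misses $A\setminus S$. This is (b).

For such a collider, let $s_1,\dots,s_k$ be the vertices at its successive positions in $A$. By (a), consecutive terms of $\alpha,s_1,\dots,s_k,\beta$ are equal or adjacent in $M_H(A)$. A shortest path from $\alpha$ to $\beta$ among these vertices is an open complex by lemma 3.2(b). This proves (c). It also shows that $S$ is a feedback component with $\alpha,\beta\in bd_H(S)$.

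Finally suppose that $A\ne an_H(S)$. Then $A$ has a terminal component $S'$ disjoint from $an_H(S)$. It contains neither $\alpha$ nor $\beta$, so by the argument above some collider $\sigma'$ has $\sigma'\cap A\subseteq S'$. Apply (a) to the subwalk from the exit of the earlier of $\sigma,\sigma'$ to the entry of the later. We get an edge of $M_H(A)$ between $S$ and $S'$, contrary to lemma 3.2(a). □

## 4. Markov equivalence of insulated graphs

Throughout this section $G$ and $H$ are insulated. We consider three conditions.

**(E1)** $G^c$ and $H^c$ are Markov equivalent.

**(E2)** $G$ and $H$ have the same open complexes.

**(E3)** If $(\alpha,B,\beta)$ and $(\alpha,\{\gamma\},\beta)$ are open complexes of both graphs, then $B\le_G\gamma$ if and only if $B\le_H\gamma$.

We begin with their necessity.

**Proposition 4.1**
*If $G$ and $H$ are Markov equivalent, then (E1), (E2) and (E3) hold.*

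*Proof.* We first prove (E2). Let $(\alpha,B,\beta)$ be an open complex of $G$, with path $\pi$. Put $W=B\cup\{\alpha,\beta\}$ and $D=an_H(W)$. By (1), $\pi$ is a chordless path of $M_H(D)$.

The set $C=an_G(\alpha,\beta)\setminus\{\alpha,\beta\}$ misses $B$ and separates $\alpha$ from $\beta$ in $G$, hence in $H$. If $D$ were equal to $an_H(\alpha,\beta)$, the path $\pi$ would contradict this separation. So $D$ has a terminal $H$-component $S$ containing neither $\alpha$ nor $\beta$. It meets $B$.

Take a maximal run of consecutive vertices of $\pi$ in $S$, and let $u,v$ be the vertices on either side of it. They are non-adjacent in $M_H(D\setminus S)$. So $(D\setminus S)\setminus\{u,v\}$ separates them in $H$, hence in $G$. If $u$ or $v$ were in $B$, then $\pi$ would lie in $M_G(an_G(u,v))$, and the run would contradict this separation. Thus $\{u,v\}=\{\alpha,\beta\}$ and $B\subseteq S$. By lemma 3.2(b), $(\alpha,B,\beta)$ is an open complex of $H$. Symmetry gives (E2).

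Next let $(\alpha,B,\beta)$ be an open complex, and let $W$ be any set containing $\alpha$ and $\beta$ such that these are non-adjacent in $M_G[W]=M_H[W]$. We claim that

$$B\subseteq an_G(W)\quad\text{if and only if}\quad B\subseteq an_H(W). \tag{3}$$

Argue in either graph. If $B\subseteq an(W)$, then every set that contains $W\setminus\{\alpha,\beta\}$ and separates $\alpha$ from $\beta$ must meet $B$. Otherwise $B$ is disjoint from $an(W)$, and $an(W)\setminus\{\alpha,\beta\}$ is such a set which misses $B$. So the inclusion is determined by the separations, which proves (3). Taking $W=\{\alpha,\beta,\gamma\}$ gives (E3).

By (1), (E2), (3) and lemma 3.1, we have $M_{G^c}[W]=M_{H^c}[W]$ for all $W$. Suppose that $(A,\omega)$ is a violation of $H^c$ in $G^c$. By (A), its ends are joined in $M_{G^c}(an_G(A))$ by a path with no inner vertex in $A$. Let $\pi$ be a shortest such path, and put $W=A\cup\pi$ and $D=an_H(W)$. Since $an_G(W)=an_G(A)$, the path $\pi$ is a chordless path of $M_{G^c}[W]$, and so of $M_{H^c}(D)$.

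If $D=A$, then $\pi$ is a single edge of $M_{H^c}(A)$, which is impossible for a violation. Otherwise $D$ has a terminal $H$-component disjoint from $A$, and this component meets the interior of $\pi$. By lemma 1.1 for $H^c$, the two vertices on either side of a maximal run of $\pi$ in it are adjacent. This is a chord. So there is no violation, and lemma 2.3 and symmetry give (E1). □

The difficulty in the converse is that equivalent graphs may have different components. The next lemma shows what is preserved about a component that contains an open complex. Its proof is postponed to the end of the section.

**Lemma 4.2**
*Assume (E1), (E2) and (E3). Let $(\alpha,B,\beta)$ be an open complex, and let $T$ and $S$ be the components containing $B$ in $G$ and $H$ respectively. Then:*

*(a) $bd_G(T)=bd_H(S)$;*

*(b) for every open complex $(\alpha,B',\beta)$, we have $B'\subseteq T$ if and only if $B'\subseteq S$.*

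**Proposition 4.3**
*If (E1), (E2) and (E3) hold, then $G$ and $H$ are Markov equivalent.*

*Proof.* By (2), the separations listed in (P) hold in $H^c$. They hold in $G^c$ by (E1), and then in $G$ by (2). So (E1) implies (P).

Suppose that $\mathcal I(H)\not\subseteq\mathcal I(G)$. Take $S$, $A$, $\omega$, $\sigma$ and $(\alpha,B,\beta)$ from lemma 3.3. By (E2), $B$ lies in a feedback component $T$ of $G$, and $\alpha,\beta\in bd_G(T)$. By lemma 4.2(a) we may put

$$Q=bd_G(T)=bd_H(S)\subseteq A .$$

The section $\sigma$ contains $B$ and therefore lies in $T$. Extend it to a maximal subwalk of $\omega$ inside $T$. As $\alpha,\beta\notin T$, this subwalk is flanked by two edges. Both are arrows, because $G$ is insulated.

Suppose that one of them points out of $T$. Reversing $\omega$ if necessary, we may assume that it is on the side of $\beta$. Vertices reached from it along lines and forward arrows are outside $an_G(T)$, whereas $\beta\in an_G(T)$. By (W), $\omega$ therefore has a later collider $\sigma'$ disjoint from $an_G(T)$, and hence from $T\cup Q$.

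List the exit of $\sigma$, followed by the successive positions of $\sigma'$ in $A$. By lemma 3.3(a), consecutive vertices in this list are equal or adjacent in $M_H(A)$. The list starts in $S$ and avoids $Q$, so it stays in $S$ by lemma 3.2(a). Lemma 3.3(c) now gives an open complex $(\alpha,B',\beta)$ with $B'\subseteq\sigma'\cap S$. Since $\sigma'$ misses $T$, this contradicts lemma 4.2(b).

So both flanking arrows point into $T$. They start at positions that are in $Q\subseteq A$ and outside the colliders. As $\omega$ is $A$-active, these positions are its ends. Hence all inner vertices of $\omega$ are in $T$.

Cutting $\omega$ into links now gives a walk from $\alpha$ to $\beta$ in $M_G(an_G(T))$ with all inner vertices in $T\setminus A$. Since $\alpha$ and $\beta$ are non-adjacent in that graph, a shortest such walk is an open complex $(\alpha,B'',\beta)$ with $B''\subseteq T\setminus A$. But lemma 4.2(b) gives $B''\subseteq S\subseteq A$, a contradiction.

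Thus $\mathcal I(H)\subseteq\mathcal I(G)$, and the reverse inclusion follows by symmetry. □

Propositions 2.2, 4.1 and 4.3 together give the main result.

**Theorem 4.4** (*Markov equivalence with feedback*)
*For insulated graphs $G$ and $H$ the following are equivalent:*

*(i) the $G$-Markovian and the $H$-Markovian measures coincide on all product spaces;*

*(ii) $\mathcal I(G)=\mathcal I(H)$;*

*(iii) (E1), (E2) and (E3) hold.*

For graphs without arcs we can apply theorem 5.6 of Frydenberg (1990) to (E1). Recall that a *minimal complex* of a chain graph is an induced subgraph $\alpha\to\gamma_1-\cdots-\gamma_k\leftarrow\beta$ with $k\ge1$.

**Corollary 4.5**
*Let $G$ and $H$ be graphs with lines and arrows, with no restriction on cycles. They are Markov equivalent if and only if the chain graphs $G^c$ and $H^c$ have the same adjacencies and the same minimal complexes, and (E2) and (E3) hold.*

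This applies in particular to reciprocal graphs and to UDAGs, and so answers Peña's question.

When arcs are present, (E1) can also be put in graphical form. A graph without feedback can be made separable by adding edges, without changing its separations (Lauritzen & Sadeghi, 2018). Separable graphs are equivalent exactly when they have the same adjacencies and the same minimal inducing walks (Meek & Sadeghi, 2026). Our proofs use neither result.

**Corollary 4.6**
*An insulated graph $G$ is Markov equivalent to a graph without feedback if and only if it has no open complex, and it is then equivalent to $G^c$. In particular, a graph with lines and arrows is equivalent to a chain graph if and only if it has no open complex.*

*Proof.* A graph without feedback is insulated and has no open complex, so the condition is necessary by (E2). It is sufficient by lemma 3.1. □

Equivalence can be checked without listing the open complexes.

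**Corollary 4.7**
*Markov equivalence of insulated graphs can be decided in polynomial time.*

*Proof.* By lemma 3.3 and (A), $\mathcal I(H)\subseteq\mathcal I(G)$ holds if and only if (P) holds and

$$\alpha\perp_G\beta\mid an_H(S)\setminus\{\alpha,\beta\}$$

for every feedback component $S$ of $H$ and all distinct $\alpha,\beta\in bd_H(S)$ that are non-adjacent in $M_H(an_H(S))$. These are $O(|V|^3)$ separations. Anterior sets, links and separation in a moral graph are all found by graph search. The reverse inclusion is tested in the same way. □

*Example.* Let $H_1$ have the arrows

$$\alpha\to a,\qquad \beta\to b,\qquad a\to b,\qquad b\to a,\qquad a\to c,\qquad b\to c .$$

Then $H_1^c$ differs from $G_1^c$ only in having $a\to c\leftarrow b$ in place of $a-c-b$. In both cases the minimal complexes and the open complexes are $(\alpha,\{a\},\beta)$ and $(\alpha,\{b\},\beta)$, and $a$ and $b$ share a component. So $G_1$ and $H_1$ are equivalent, although their feedback components differ. □

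*Example.* None of the three conditions can be omitted. Two inequivalent chain graphs fail only (E1), and the pair $G_1,G_1^c$ fails only (E2). For (E3), start from

$$\alpha\to a\rightleftarrows b\leftarrow\beta,\qquad \alpha\to a'\rightleftarrows b'\leftarrow\beta .$$

Form $G$ by adding all arrows from $\{a,b\}$ to $\{a',b'\}$, and form $H$ by adding all arrows in the opposite direction. In $G^c$ and $H^c$ only $\alpha$ and $\beta$ are non-adjacent. In both cases the minimal complexes and the open complexes are the four triples $(\alpha,\{\gamma\},\beta)$. But $a\le a'$ holds only in $G$, and accordingly $\alpha\perp\beta\mid\{a,b\}$ holds only in $G$. □

*Example.* Extend the line $c-a$ of $G_1$ to a complete bipartite graph $K_{3,3}$ of lines, using four new vertices. The resulting graph $G_2$ has nine vertices and the same open complexes as $G_1$. By corollary 4.6 it is equivalent to no graph without feedback.

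Nor is it equivalent to a graph without lines. In $M_{G_2}(V)$, no complete set contains two of the ten edges given by $K_{3,3}$ and $\alpha a$. In a graph without lines, however, the edges of $M(V)$ are covered by at most $|V|$ complete sets: take each class of vertices connected by arcs, together with all vertices that have an arrow into it. Since $M(V)$ is invariant by (1), the claim follows. So the model of $G_2$ lies outside the scope of both Meek & Sadeghi's theorem and Richardson's. □

*Proof of lemma 4.2.* We first establish two facts.

*Fact 1. No $y\in bd_G(T)$ satisfies $B\le_H y$. Likewise, no $y\in bd_H(S)$ satisfies $B\le_G y$.*

By symmetry it is enough to prove the first statement. Suppose that $y\in bd_G(T)$ and $B\le_H y$. Then $y\notin an_H(\alpha,\beta)$. Put $W=B\cup\{\alpha,\beta,y\}$. The three vertices $\alpha,\beta,y$ are in $bd_G(T)$, so $y$ is adjacent to $\alpha$ and to $\beta$ in $M_{G^c}[W]$. By (E1) and (1), the same is true in $M_{H^c}[W]$.

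Now $an_H(W)=an_H(y)=an_H(\alpha,y)$. Hence $\alpha$ and $y$ are adjacent in

$$M_{H^c}[\{\alpha,y\}]=M_{G^c}[\{\alpha,y\}]=M_G[\{\alpha,y\}],$$

where we have used (1) and (2). The same holds for $\beta$ and $y$. So $\alpha,y,\beta$ is a path in $M_G(D)$, where $D=an_G(\alpha,\beta,y)$. It is chordless because $D\subseteq an_G(T)$.

As noted in the first lines of the proof of proposition 4.3, (E1) alone implies (P). So $\alpha$ and $\beta$ are separated in $G$ by $an_H(\alpha,\beta)\setminus\{\alpha,\beta\}$, which does not contain $y$. In view of the path just found, this forces $y\notin an_G(\alpha,\beta)$. The $G$-component of $y$ is therefore terminal in $D$ and contains neither $\alpha$ nor $\beta$. By lemma 3.2(b), $(\alpha,\{y\},\beta)$ is an open complex of $G$. Now (E2) and (E3) give $B\le_G y$, contrary to $y\in an_G(T)\setminus T$.

*Fact 2. Let $D$ be anterior in $H$, with $S$ terminal in $D$. Then every walk of $G^c$ from $S$ to $D\setminus S$ that has no collider meets $bd_H(S)$.*

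Let $p$ be the first position of the walk in $D\setminus S$, and let $s$ be the last earlier position in $S$. The subwalk between them is $D$-active. By (E1) and lemma 2.3, its ends are adjacent in $M_{H^c}(D)$. Lemma 3.2(a) then shows that $p$ is in $bd_H(S)$.

We now prove (a). Let $y\in bd_G(T)$. By fact 1, $y\notin S$ and $S$ is terminal in $an_H(S\cup\{y\})$. In $G^c$ there is a walk that starts in $B$, follows lines in $T$, and finally goes backwards along an arrow to $y$. It has no collider, so by fact 2 it meets $bd_H(S)$. By the second statement of fact 1, no vertex of $T$ is in $bd_H(S)$. Hence $y\in bd_H(S)$. The opposite inclusion follows by symmetry.

To prove (b), suppose that $B'\subseteq T$ but that the $H$-component $S'$ containing $B'$ differs from $S$. Applying (a) to both complexes gives

$$bd_H(S')=bd_G(T)=bd_H(S).$$

If $S\le_H S'$, then $S$ would be anterior in $H$ to a vertex of $bd_H(S')=bd_H(S)$, which is impossible. So $S$ is terminal in $an_H(S\cup S')$. Take a walk of lines of $G^c$ inside $T$ from $B$ to $B'$. By fact 2 it meets $bd_H(S)=bd_G(T)$, although this set is disjoint from $T$. Hence $S'=S$. The converse implication follows by symmetry. □

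## 5. Discussion

For graphs with lines and arrows, corollary 4.5 removes the acyclicity assumption from Frydenberg's theorem altogether. For graphs with arcs we have assumed insulation. It ensures that a link cannot pass through colliders both inside and outside a feedback component, and lemmas 3.1 and 3.2 depend on this. We make no claim about equivalence when arcs leave a feedback component.

The results concern the global Markov property, which for directed graphs is given by $d$-separation. Non-linear feedback systems may satisfy only the weaker $\sigma$-separation property of Forré & Mooij (2017). Parametric models attached to Markov equivalent graphs may also differ through constraints other than conditional independence. Finally, statement (i) of theorem 4.4 ranges over all state spaces, and the distributions in proposition 2.2 are vector valued. We have not treated the corresponding statement for a fixed state space.
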